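# Settling Multi-Region Optimal Power Flow with One Price per Tie Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the power flow game of Chasparis, Rantzer and Jörnsten, each region of a lossless DC network chooses its own phase angle, and nodal prices leave the congestion rent with a network operator. We ask when the operator's account can be eliminated by giving each tie line a single price, paid by the importer directly to the exporter. Prices may depend on all market data and may have either sign. Prices that support the social optimum exist in every market if and only if the network has an odd cycle, and we determine their worst-case spread. For networks without bridges we prove a dichotomy. If the graph is rigid in the sense of rank-two symmetric matrix completion, then in almost every market supporting prices can divide the rent in any prescribed way. Otherwise, for every $M$, there is an open set of markets in which any supporting prices make some region lose more than $M$ times the total gains from trade. We extend the criterion for voluntary participation to all connected networks, and we classify the rigid triangle-connected graphs. In particular, a triangulated disc is rigid if and only if at least two of its regions are landlocked.

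## I. INTRODUCTION

Under nodal pricing, power on a tie line is bought at one price and sold at another. The differences add up to the congestion rent, which a third party must collect and redistribute. This arrangement is natural within a single market, but independent regions may have no common treasury. One would then prefer every payment to be an ordinary sale between two neighbors.

We study this possibility in the model of Chasparis, Rantzer and Jörnsten [1]. Their Problem 3.1 asks for exchange prices under which regions that choose their own phase angles reach the social optimum. Their solution values a flow at a different nodal price at each end of a line, and books the difference to a fictitious operator. Their model, however, leaves room for another solution. A region controls only one angle, so it moves all of its flows together and responds only to an *average* of its line prices. A single price per line can therefore give two neighbors different marginal incentives.

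This paper determines when such *bilateral prices* a) support the optimum, b) can divide the rent arbitrarily, and c) leave every region at least as well off as in isolation. Property a) holds in all markets exactly when the graph has an odd cycle (Theorem 5.1). Property b) holds in almost all markets exactly when the graph is rigid in the sense of rank-two symmetric matrix completion (Theorem 5.2). Our main result, Theorem 5.3, characterizes the graphs on which c) holds in almost all markets. Without bridges these are again the rigid graphs, although c) looks much weaker than b). On all remaining graphs, c) fails by an unbounded factor.

Earlier work handles the rent with additional instruments: transmission rights [2], [3], [4], coordinated multilateral trades [5], interface bids [6], or negotiated benefit allocations [7]. Bilateral prices appear in peer-to-peer markets [8], where each trade is a separate decision variable. Here Kirchhoff's laws couple the trades, and line prices are the only instrument.

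The rigidity notion comes from Kalai [9] and from Singer and Cucuringu [10], who gave a randomized test for it. Jackson, Jordán and Tanigawa [11], [12] developed inductive constructions and sufficient conditions, and [13] gives a sharp minimum-degree condition for large graphs. In rank two, Bernstein [14] characterized the rectangular and skew-symmetric analogues, and [15] treats the symmetric case by tropical methods. Maps of regions are sparse and non-bipartite, so neither the degree conditions nor the rectangular theory decide them. Theorem 6.1 gives an explicit classification for all triangle-connected graphs. To our knowledge, both this classification and the connection with electricity pricing are new.

Section II fixes terminology. Sections III–IV state the problem and collect facts about the optimum. Section V analyzes the game under bilateral prices, Section VI classifies rigid networks, and Section VII concludes.

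## II. TERMINOLOGY

### A. Graph

Let $\mathfrak G=\{\mathcal I,\mathcal L\}$ be a connected simple graph with $n\ge2$ nodes (regions) and $m$ lines. We write $j\sim i$ if $(ij)\in\mathcal L$. A sum over $(ij)$ counts each line once. For $\phi\in\mathbb R^n$, put $\phi_{ij}\triangleq\phi_i-\phi_j$.

A *bridge* is a line that lies on no cycle. The *meshes* are the components left when all bridges are deleted.

A connected graph is *triangle-connected* if any two lines are joined by a sequence of lines in which consecutive members lie in a common triangle. The *cone* over a graph $B$ is obtained by adding a node, the *hub*, adjacent to all of $B$. A *wheel* is a cone over a cycle, its *rim*. *Stacking* adds a new node adjacent to the two ends of an existing line.

A *2-tree* is a graph obtained from a single line by repeated stacking. It is triangle-connected, and a cone over a tree is an example. We use three standard facts:

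- A 2-tree with at least four nodes has two non-adjacent nodes of degree two.
- The neighbors of a node of degree two are adjacent, and deleting that node leaves a 2-tree.
- A 2-tree can be built by stacking from any 2-tree that it contains.

### B. Rigid graphs

**Definition 2.1 (Flex):** A *flex* at $\phi$ is a family of affine functions $v_i(z)=a_i+b_i(\phi_i-z)$, $i\in\mathcal I$, such that
$$v_i(\phi_j)+v_j(\phi_i)=a_i+a_j+(b_i-b_j)\phi_{ij}=0,\qquad (ij)\in\mathcal L. \tag{1}$$
It is *trivial* if $a=0$ and $b$ is constant.

Let $R(\phi)$ be the $m\times 2n$ matrix of (1) in the unknowns $(a,b)$. Call $\phi$ *generic* if its entries are algebraically independent over $\mathbb Q$. The rank of $R(\phi)$ takes its maximum value at every generic $\phi$.

**Definition 2.2 (Rigid graph):** $\mathfrak G$ is *rigid* if every flex at a generic $\phi$ is trivial, that is, if $R(\phi)$ has rank $2n-1$.

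A rigid graph thus has at least $2n-1$ lines. If $q_i=(1,\phi_i)$ and $\dot q_i$ is the coefficient vector of $v_i$, then (1) reads $q_i\cdot\dot q_j+q_j\cdot\dot q_i=0$. These equations are unaffected by rescaling each pair $(q_i,\dot q_i)$. Hence "rigid" here means *locally completable in rank two* [10], which is different from bar-and-joint rigidity.

At a generic $\phi$, equation (1) gives $b_j-b_i=(a_i+a_j)/\phi_{ij}$, so a flex with $a=0$ is trivial. Summing this expression around a triangle $ijk$ and clearing denominators gives
$$a_i\phi_{jk}^2+a_j\phi_{ki}^2+a_k\phi_{ij}^2=0. \tag{2}$$

## III. SOCIAL WELFARE OPTIMIZATION AND BILATERAL PRICES

### A. Social welfare optimization

We use the DC model of [1], with the sign of the phases reversed and without bounds on the individual phases. Line $(ij)$ has admittance $y_{ij}>0$ and limit $t_{ij}>0$, and carries the flow $p_{ij}=y_{ij}\phi_{ij}$ from $i$ to $j$. Region $i$ exports $x_i=\sum_{j\sim i}p_{ij}$. Put $\bar y_i\triangleq\sum_{j\sim i}y_{ij}$.

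The production cost and the utility of consumption are
$$g_i(p)=\beta_ip+\tfrac12\gamma_ip^2,\qquad f_i(d)=\zeta_id-\tfrac12\eta_id^2,$$
where $\gamma_i,\eta_i>0$ and $0<\beta_i<\zeta_i$. A *market* on $\mathfrak G$ is a choice of $(y,t,\beta,\gamma,\zeta,\eta)$. Markets form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure.

Let $C_i(x)$ be the minimum of $g_i(p)-f_i(d)$ over $p,d\ge0$ with $p-d=x$, shifted so that $C_i(0)=0$. It is the cost of exporting $x$, relative to isolation. The excess supply
$$E_i(\lambda)\triangleq(\lambda-\beta_i)^+/\gamma_i-(\zeta_i-\lambda)^+/\eta_i$$
is an increasing homeomorphism of $\mathbb R$, and $C_i'=E_i^{-1}$. Thus $C_i$ is continuously differentiable and strictly convex. The social welfare optimization is
$$(\mathrm{SW}):\qquad \max_{\phi\in\mathbb R^n}\ -\sum_iC_i(x_i)\quad\text{s.t.}\quad |p_{ij}|\le t_{ij},\ \ (ij)\in\mathcal L .$$
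Its value $\mathcal W\ge0$ is the total gain from trade.

### B. Objective

*Bilateral prices* are real numbers $\pi_{ij}=\pi_{ji}$, one for each line. In the *bilateral power flow game*, region $i$ chooses $\phi_i\in\mathbb R$ and receives
$$u_i(\phi)\triangleq\sum_{j\sim i}\pi_{ij}p_{ij}-C_i(x_i).$$
This is the regional problem (DO) of [1]. As there, it contains no line limits, so the prices alone must enforce them. Payments cancel line by line at every $\phi$. A region that disconnects from the network receives zero.

**Definition 3.1 (Supporting prices):** Bilateral prices are *supporting* if a solution of (SW) is a Nash equilibrium of this game.

**Problem 3.1:** On which graphs do supporting prices exist? On which graphs can they be chosen so that no region prefers to disconnect?

## IV. SOCIAL WELFARE MAXIMIZERS

Once one phase is fixed, (SW) has a compact feasible set and a unique solution $\phi^*$. By the maximum theorem, $\phi^*$ depends continuously on the market. The *nodal prices* are $\lambda_i\triangleq C_i'(x_i^*)$.

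By the Kuhn-Tucker theorem, a feasible $\phi^*$ is optimal if and only if there are numbers $\mu_{ij}=-\mu_{ji}$, vanishing on lines below their limit, such that
$$\mu_{ij}p^*_{ij}\ge0,\qquad \sum_{j\sim i}y_{ij}(\lambda_i-\lambda_j+\mu_{ij})=0\quad\text{for all }i \tag{3}$$
(cf. [1, Lemma 4.1]). Multiplying the equation by $\phi_i^*$ and summing over $i$ shows that the *congestion rent* satisfies
$$\rho\triangleq\sum_{(ij)}(\lambda_j-\lambda_i)p^*_{ij}=\sum_{(ij)}\mu_{ij}p_{ij}^*\ge0. \tag{4}$$
Under nodal prices, region $i$ earns $s_i\triangleq\lambda_ix_i^*-C_i(x_i^*)\ge0$, and $\mathcal W=\rho+\sum_is_i$.

**Lemma 4.1 (Realization):** *Let $y$, $\phi$, a positive vector $\lambda$ and an antisymmetric $\mu$ satisfy the equation in (3), with $\mu_{ij}\phi_{ij}>0$ whenever $\mu_{ij}\ne0$. Then there are markets with admittances $y$, optimum $\phi$, nodal prices $\lambda$, and all $s_i$ arbitrarily small.*

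*Proof:* Put $t_{ij}=|p_{ij}|$ where $\mu_{ij}\neq0$, and take $t_{ij}>|p_{ij}|$ elsewhere. Choose $p_i,d_i>0$ with $p_i-d_i=x_i$. For small $\delta>0$, set $\gamma_i=\eta_i=\delta$, $\beta_i=\lambda_i-\delta p_i$ and $\zeta_i=\lambda_i+\delta d_i$. Then $E_i(\lambda_i)=x_i$, so $\phi$ is optimal. Since $C_i'$ is $\delta$-Lipschitz, $s_i\le\delta x_i^2/2$. ■

**Lemma 4.2 (Genericity):** *Let $Q$ be a polynomial in the phase differences that is not identically zero as a function of $\phi$. Then $Q(\phi^*)\ne0$ in almost every market.*

*Proof:* The set of markets with $Q(\phi^*)=0$ is semialgebraic, so it suffices to show that it has empty interior. Given a market, choose $\phi$ near $\phi^*$ with $Q(\phi)\ne0$, and reset each binding limit to the magnitude of the new flow. At each node, $\lambda_i>\beta_i$ or $\lambda_i<\zeta_i$. A small change of $\beta_i$ or $\zeta_i$ therefore makes $E_i(\lambda_i)$ equal to the new export. Now (3) holds at $\phi$ with the same $\lambda$ and $\mu$, so $\phi$ is the optimum of a nearby market. ■

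## V. BILATERAL POWER FLOW GAME

### A. Social welfare maximizers vs Nash equilibria

**Lemma 5.1 (Supporting prices):** *Bilateral prices are supporting if and only if*
$$\sum_{j\sim i}y_{ij}(\pi_{ij}-\lambda_i)=0\quad\text{for all }i. \tag{5}$$
*In that case the Nash equilibria are exactly the solutions of (SW), and the equilibrium utilities are*
$$u_i^*=s_i+r_i,\qquad r_i\triangleq\sum_{j\sim i}(\pi_{ij}-\lambda_i)p^*_{ij},\qquad\sum_ir_i=\rho. \tag{6}$$

*Proof:* The utility $u_i$ is concave in $\phi_i$, with derivative $\sum_jy_{ij}\pi_{ij}-\bar y_iC_i'(x_i)$. This gives (5). Under (5), a profile is an equilibrium exactly when $C_i'(x_i)=\lambda_i$ for all $i$, that is, when $x=x^*$. Exports determine the phases up to a constant. Finally, (6) follows from the definitions. ■

We call $r_i$ the *rent share* of region $i$. Let
$$\kappa\triangleq\min_{a\in\{0,\pm1\}^n\setminus\{0\}}\frac{\sum_{(ij)}y_{ij}|a_i+a_j|}{\sum_i\bar y_i|a_i|}$$
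be Trevisan's bipartiteness ratio [16]. It is positive exactly when $\mathfrak G$ has an odd cycle.

**Theorem 5.1:** *The following hold.*

1. *If $\mathfrak G$ is bipartite and $A$ is one of its sides, supporting prices exist if and only if $\sum_{i\in A}\sum_{j\sim i}y_{ij}\mu_{ij}=0$. This fails whenever exactly one line has $\mu_{ij}\ne0$.*
2. *If $\mathfrak G$ has an odd cycle, supporting prices exist in every market. If $|\lambda_i-\lambda_0|\le\Delta$ for all $i$, they can be chosen with $|\pi_{ij}-\lambda_0|\le\Delta/\kappa$. For every choice of admittances, the factor $1/\kappa$ is best possible.*

*Proof:* For every $a\in\mathbb R^n$,
$$\sum_ia_i\sum_{j\sim i}y_{ij}(\pi_{ij}-\lambda_0)=\sum_{(ij)}y_{ij}(a_i+a_j)(\pi_{ij}-\lambda_0). \tag{7}$$

(1) By (7), the only linear dependence among the equations (5), as equations in $\pi$, has coefficients $1$ on $A$ and $-1$ elsewhere. Hence (5) is solvable exactly when $\sum_{i\in A}\sum_jy_{ij}(\lambda_i-\lambda_j)=0$. Summing (3) over $A$ gives the stated form.

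(2) We use the usual thresholding argument. For real $a$ and $\tau>0$, let $a_i^\tau$ be $\operatorname{sign}(a_i)$ if $|a_i|>\tau$, and zero otherwise. Then $|a_i|=\int_0^\infty|a_i^\tau|\,d\tau$ and $|a_i+a_j|=\int_0^\infty|a_i^\tau+a_j^\tau|\,d\tau$. Consequently,
$$\sum_ia_i\bar y_i(\lambda_i-\lambda_0)\le\Delta\sum_i\bar y_i|a_i|\le\frac\Delta\kappa\sum_{(ij)}y_{ij}|a_i+a_j| .$$
The right-hand side is the maximum of (7) over the box $|\pi_{ij}-\lambda_0|\le\Delta/\kappa$. By the separating hyperplane theorem, (5) has a solution in this box.

For sharpness, let $a$ attain $\kappa$ and take $\lambda_0>\Delta>0$. Apply Lemma 4.1 with $\lambda_i=\lambda_0+\Delta a_i$, $\phi=-a$ and $\mu_{ij}=\lambda_j-\lambda_i$. For supporting prices, the left-hand side of (7) equals $\Delta\sum_i\bar y_i|a_i|$. This forces $\max|\pi_{ij}-\lambda_0|\ge\Delta/\kappa$. ■

Supporting prices need not be acceptable to the regions.

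**Example 5.1:** Take a triangle with unit admittances and
$$\lambda=(9,11,10),\qquad \phi^*=(1+\varepsilon,1,0),\qquad \mu_{12}=3,\quad\mu_{13}=\mu_{23}=0.$$
The only supporting prices are $\pi_{12}=10$, $\pi_{13}=8$ and $\pi_{23}=12$. They give $r=(-1,1+\varepsilon,2\varepsilon)$. With the costs of Lemma 4.1, region 1 loses about $1$, while the total gain from trade is about $3\varepsilon$.

### B. Dividing the congestion rent

**Lemma 5.2 (Prices and flexes):** *The following hold.*

1. *If $\pi$ is supporting and $v$ is a flex at $\phi^*$, then*
$$\sum_ib_ir_i=\sum_{(ij)}y_{ij}(\lambda_j-\lambda_i)\,v_i(\phi_j^*). \tag{8}$$
2. *Suppose that $R(\phi^*)$ has rank $2n-1$. As $\pi$ ranges over $\mathbb R^m$, the left-hand sides of (5) and the numbers $r_i$ jointly take all values subject to $\sum_ir_i=\sum_{(ij)}(\lambda_j-\lambda_i)p_{ij}^*$. The same holds for a connected subgraph, with its own matrix and with all sums restricted to it.*

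*Proof:* (1) Since $v_i(\phi_j^*)=a_i+b_i\phi_{ij}^*$, equations (5) and (6) give
$$\sum_i\sum_{j\sim i}y_{ij}(\pi_{ij}-\lambda_i)v_i(\phi_j^*)=\sum_ib_ir_i .$$
Pair the two terms belonging to each line. By (1), the price $\pi_{ij}$ cancels and (8) remains.

(2) These $2n$ quantities are affine functions of the variables $y_{ij}\pi_{ij}$, with linear part $R(\phi^*)^T$. Its range is the orthogonal complement of the trivial flexes. ■

**Theorem 5.2:** *If $\mathfrak G$ is rigid, then in almost every market each vector $r$ with $\sum_ir_i=\rho$ is the vector of rent shares of some supporting prices. If $\mathfrak G$ is not rigid, then in every market the attainable vectors $r$ lie in a proper affine subspace of that hyperplane.*

*Proof:* For the first statement, apply Lemma 4.2 to a nonzero minor of $R$ of order $2n-1$, and use Lemma 5.2(2).

For the second, by (8) it suffices to find a flex at $\phi^*$ with nonconstant $b$. Since $\mathfrak G$ is not rigid, a nontrivial flex exists at every $\phi$. If there is an odd cycle, its $b$ is nonconstant, because $a_i+a_j=0$ on all lines would force $a=0$. If $\mathfrak G$ is bipartite, take $v_i(z)=\phi_i^*$ on one side and $v_j(z)=-z$ on the other. ■

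### C. Voluntary participation

Consider the following condition on $\mathfrak G$:

**(V)** Every mesh with more than one node is rigid, and no line joins two single-node meshes.

For a graph without bridges, (V) says that the graph is rigid.

**Theorem 5.3:** *The following hold.*

1. *If (V) holds, then almost every market has supporting prices with $u_i^*\ge s_i\ge0$ for all $i$.*
2. *If (V) fails, then for every $M>0$ there is a nonempty open set of markets in which $\mathcal W>0$ and any supporting prices give $u_i^*<-M\mathcal W$ for some $i$.*

In other words, there is no intermediate case. Either each region can almost always be guaranteed its full nodal-price surplus, or supporting prices cannot even keep losses within a fixed multiple of the gains from trade. When $\mathfrak G$ has an odd cycle, supporting prices do exist in the markets of part (2), by Theorem 5.1.

The proof rests on the next lemma. For a directed path $P$, let $v(P)\triangleq\sum_{(i\to j)\in P}v_i(\phi_j)$.

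**Lemma 5.3 (Large losses):** *Suppose that for every $N$ there are a generic $\phi$, a flex $v$ at $\phi$, a line $(kl)$ and a simple path $P$ from $k$ to $l$, possibly the line itself, with*
$$|v(P)|>N\,|\phi_{kl}|\,\|b\|_\infty. \tag{9}$$
*Then the conclusion of Theorem 5.3(2) holds.*

*Proof:* Take $N=1+2nM$. Reversing $P$ if necessary, assume $\phi_{kl}>0$. Put $y_{ij}=1$ on $P$ and $y_{ij}=\varepsilon$ elsewhere.

We read (3) as a circuit law for prices (cf. [17]). Choose a positive $\lambda$ such that $y_{ij}(\lambda_j-\lambda_i)$ is the unit electrical flow from $k$ to $l$. Then (3) holds with $\mu_{kl}=1/y_{kl}$ and $\mu=0$ on all other lines. By (4), $\rho=\phi_{kl}$.

All price differences are bounded by the effective resistance between $k$ and $l$, which is at most the length of $P$. The unit flow is therefore $O(\varepsilon)$ off $P$ and, by conservation, $1+O(\varepsilon)$ along $P$. Define
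$$\Theta\triangleq\sum_ib_is_i+\sum_{(ij)}y_{ij}(\lambda_j-\lambda_i)v_i(\phi_j).$$
Take $\varepsilon$ small, and then use Lemma 4.1 with small $s_i$. This gives a market with $\Theta$ close to $v(P)$ and $\mathcal W$ close to $\phi_{kl}$. By (9),
$$\mathcal W>0,\qquad|\Theta|>N\|b\|_\infty\mathcal W. \tag{10}$$
The rank of $R$ is constant near the generic point $\phi$, so $v$ extends to a flex that depends continuously on the phases. Hence (10) persists in a neighborhood of this market.

In any such market, supporting prices give $\sum_ib_iu_i^*=\Theta$ by (8), and $\sum_iu_i^*=\mathcal W$. If all $u_i^*\ge-M\mathcal W$, then $\sum_i|u_i^*|\le N\mathcal W$, which contradicts (10). ■

*Proof of Theorem 5.3:* (1) By (3), $y_{ij}(\lambda_i-\lambda_j+\mu_{ij})$ is a circulation. It therefore vanishes on bridges and restricts to a circulation on each mesh. In particular, (4) holds within each mesh.

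Price each bridge at the nodal price of one of its ends, choosing the end that is a single-node mesh if there is one. By (V), every single-node mesh then satisfies (5) and has rent share zero. A bridge $(ij)$ contributes zero to the share of the chosen end, and $(\lambda_j-\lambda_i)p_{ij}^*=\mu_{ij}p_{ij}^*\ge0$ to the share of the other end. The total share of every mesh is thus nonnegative, whatever its internal prices.

By Lemma 4.2, in almost every market Lemma 5.2(2) applies to all the larger meshes. Choose their internal prices so that (5) holds, with the bridge terms included, and so that the total share of each mesh is divided equally among its nodes. Then $r\ge0$.

(2) Call a node $i$ *loose* if some flex at a generic $\phi$ has $a_i\ne0$. This is a rank condition, so it does not depend on the generic point chosen.

A flex of one mesh extends to $\mathfrak G$: on every other mesh take $a=0$ and $b$ constant, and determine the constants from the bridge equations. Hence single-node meshes are loose, and every larger non-rigid mesh contains a loose node. Such a node lies on a cycle. If that cycle is a triangle, (2) gives a second loose node on it. Since (V) fails, one of the following cases occurs, and we verify (9) in each.

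*(2a) A loose node $w$ lies on a cycle of length at least four.* Choose a line $(kl)$ of the cycle not incident with $w$. Let $P$ be the rest of the cycle, and let it pass through $i,w,j$ consecutively. The length assumption gives $\{k,l\}\ne\{i,j\}$.

Let $\psi$ be generic and let $\tilde v$ be a flex at $\psi$ with $\tilde v_w(\psi_w)\ne0$. We use a projective change of variable, a familiar device in rigidity theory. For rational $z_0$, put
$$\phi_h=\frac1{\psi_h-z_0},\qquad v_h(z)=\phi_h\,z\,\tilde v_h(z_0+1/z),\qquad h\in\mathcal I .$$
Then $\phi$ is generic and each $v_h$ is affine, with $b_h=-\phi_h\tilde v_h(z_0)$. Since $v_h(\phi_{h'})=\phi_h\phi_{h'}\tilde v_h(\psi_{h'})$, the family $v$ is a flex at $\phi$.

As $z_0\to\psi_w$, we have $|b_w|\to\infty$, while $\phi_h$ and $v_h$ converge for all $h\ne w$. The two lines of $P$ at $w$ contribute
$$v_i(\phi_w)+v_w(\phi_j)=v_w(\phi_j)-v_w(\phi_i)=b_w\phi_{ij}$$
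to $v(P)$, and the other terms stay bounded. Therefore
$$\frac{|v(P)|}{|\phi_{kl}|\,\|b\|_\infty}\longrightarrow\left|\frac{\psi_{ij}\,\psi_{kw}\,\psi_{lw}}{\psi_{kl}\,\psi_{iw}\,\psi_{jw}}\right| .$$
The limit is arbitrarily large when $\psi$ is close to a point whose only coincidence is $\psi_k=\psi_l$.

*(2b) Case (2a) does not occur, and two loose nodes $k,l$ are adjacent.* In a 2-connected graph with at least four nodes, every node lies on a cycle of length at least four. The block containing $(kl)$ is therefore a bridge or a triangle $klj$. Deleting its lines leaves its nodes in different components.

Fix a generic $\phi$. Because $k$ is loose, every pair $(a_k,b_k)$ extends to a flex of the component of $k$, and the extension can be chosen linear in the pair. The same holds for $l$.

For a bridge, prescribe $(a_k,b_k)=(1,0)$ and $(a_l,b_l)=(-1,0)$. For a triangle, prescribe
$$(a_k,b_k)=(\phi_{kj}^2,-\phi_{kj}),\qquad(a_l,b_l)=(-\phi_{lj}^2,\phi_{lj}),$$
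and take zero on the component of $j$. Substitution in (1) shows that each choice gives a flex of $\mathfrak G$.

Now shift all phases in the component of $l$ by a rational constant. This preserves genericity and the equations within that component. Let $\phi_l\to\phi_k$ in this way, keeping the prescriptions above, and let $P$ be the line $(kl)$. Then $b$ stays bounded and $v(P)\to a_k\ne0$, so (9) holds. ■

**Remark 5.1:** Multiplying $\phi$ and $a$ by a small positive rational preserves (1) and (9). The markets in Theorem 5.3(2) can therefore have arbitrarily small phase differences, as the DC approximation requires.

## VI. RIGID NETWORKS

### A. Classification

Call a graph *exceptional* if it is obtained, by zero or more stackings, from a cone over a connected graph that is bipartite or has exactly one cycle.

**Theorem 6.1:** *A triangle-connected graph is rigid if and only if it is not exceptional.*

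Cones over bipartite graphs are known examples of non-rigid graphs [12], [13]. The theorem says that, up to stacking, they are the only triangle-connected graphs that have at least $2n-1$ lines and are not rigid.

A *triangulated disc* is a simple plane graph whose outer face is bounded by a cycle and whose other faces are triangles. It models a map without holes in which three regions meet at each inland junction. A region is *landlocked* if it is not on the outer cycle.

**Corollary 6.1:** *A triangulated disc is rigid if and only if at least two regions are landlocked. With two or more, every division of the rent is attainable in almost every market. With at most one, the unbounded losses of Theorem 5.3(2) occur.*

### B. Preliminaries

Fix a generic $\phi$. For a set $S$ of nodes, let $K_S\triangleq\mathbb Q(\phi_i:i\in S)$. A flex is *$S$-rational* if $a_i,b_i\in K_S$ for all $i\in S$.

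To *normalize* a flex is to multiply it by a nonzero constant and add a trivial flex. This does not change which $a_i$ vanish. Suppose that $S$ is the node set of a connected subgraph whose flex space has dimension at most two. That space has a basis over $K_S$ containing a trivial flex, so every flex of the whole graph can be normalized to be $S$-rational.

If a graph is triangle-connected and $S$ contains both ends of some line, the remaining nodes can be listed after $S$ so that each is adjacent to both ends of a line between earlier nodes. To find the next node, follow a chain of triangles until it first leaves the current set. We call this a *triangle order from $S$*.

**Lemma 6.1 (New node):** *Let $v$ be an $S$-rational flex and let $w\notin S$.*

1. *If $w$ has two neighbors in $S$, then $v$ is $(S\cup\{w\})$-rational.*
2. *If $w$ has three neighbors $j,k,l\in S$, then $\phi_{kl}v_j+\phi_{lj}v_k+\phi_{jk}v_l=0$.*
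3. *If in addition $j\sim k\sim l$, then $a_k=0$.*

*Proof:* The affine function $v_w$ is determined by two of the values $v_w(\phi_j)=-v_j(\phi_w)$. This gives part 1.

Every affine function $F$ satisfies
$$\phi_{kl}F(\phi_j)+\phi_{lj}F(\phi_k)+\phi_{jk}F(\phi_l)=0. \tag{11}$$
Taking $F=v_w$ shows that the function in part 2 vanishes at $\phi_w$. It is affine with coefficients in $K_S$, and $\phi_w\notin K_S$, so it is zero.

For part 3, evaluate that function at $\phi_k$ and use (1):
$$-\phi_{kl}v_k(\phi_j)+\phi_{lj}a_k-\phi_{jk}v_k(\phi_l)=0.$$
Adding (11) for $F=v_k$ gives $2\phi_{lj}a_k=0$. ■

**Lemma 6.2 (At most one zero):** *Let $v$ be a nontrivial flex of a triangle-connected graph, with $a_c=0$, and let $c'\sim c$. Then $a_i\ne0$ for all $i\ne c$, and $v$ can be normalized to be $\{c,c'\}$-rational with $v_c=0$. Consequently, a triangle-connected graph with a rigid subgraph is rigid.*

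*Proof:* If $a_{c'}=0$, then (2) gives $a=0$ along a triangle order, so $v$ is trivial. We may therefore normalize to $v_c=0$ and $a_{c'}=1$. By (1), $v$ is then $\{c,c'\}$-rational.

Follow a triangle order from $\{c,c'\}$, using Lemma 6.1(1) at each step. If $w$ is attached to the earlier line $(jk)$, then
$$-a_w\phi_{jk}^2=a_j(\phi_w-\phi_k)^2+a_k(\phi_w-\phi_j)^2 .$$
By induction $(a_j,a_k)\ne(0,0)$. The right-hand side is thus a nonzero polynomial in $\phi_w$ over the field of the earlier nodes, so $a_w\ne0$. ■

**Lemma 6.3 (Two wheels):** *If a non-rigid triangle-connected graph contains two wheels with different node sets, then they have the same hub and both rims have even length.*

*Proof:* First consider one wheel, with hub $c$ and rim $1,\dots,q$. With $z_j=1/\phi_{jc}$, equation (2) becomes
$$a_jz_j^2+a_{j+1}z_{j+1}^2+a_c(z_j-z_{j+1})^2=0,\qquad j\in\mathbb Z/q\mathbb Z .$$
If $q$ is odd, then $a_c=0$ forces $a=0$ on the wheel. If $q$ is even, the alternating sum gives $a_c\sum_j(-1)^j(z_j-z_{j+1})^2=0$. The $z_j$ are algebraically independent and the sum contains the monomial $z_1z_2$. Hence $a_c=0$, and $a_1$ determines $a$. In both cases the flex space of the wheel has dimension at most two.

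Now let $v$ be a nontrivial flex of the whole graph. Suppose that $v$ is $S$-rational, where $S$ contains both ends of a line. We claim that $a$ vanishes at the hub of every wheel not contained in $S$. Take a triangle order from $S$, and let $w$ be the last node of the wheel. If $w$ is on the rim, apply Lemma 6.1(3) with the hub as $k$. If $w$ were the hub, the same lemma would make $a$ vanish on the whole rim, contrary to Lemma 6.2.

Let the two wheels be $\Omega$ and $\Omega'$, with hubs $c$ and $c'$, where $\Omega'$ has a node outside $\Omega$. Normalize $v$ to be rational on the node set of $\Omega$. The claim gives $a_{c'}=0$. By Lemma 6.2, we can renormalize $v$ to be rational on $c'$ and one neighbor. The claim now gives $a_c=0$. By Lemma 6.2, $c=c'$ and no other $a_i$ vanishes. The first paragraph then shows that neither rim is odd. ■

**Lemma 6.4 (Closed strip):** *Let $(jk)$ and $(j'k')$ be disjoint lines of a 2-tree $T$. Joining a new node $w$ to $j,k,j',k'$ gives a rigid graph.*

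*Proof:* The graph is triangle-connected, so it suffices to find a rigid subgraph. Repeatedly delete nodes of degree two in $T$ other than $j,k,j',k'$. After renaming, $j$ has degree two in $T$, with adjacent neighbors $k$ and $l$. Let $H$ consist of $T-j$ and the node $w$, joined to $k,j',k'$.

We claim that every flex $v$ of $H$ with $a_k=0$ is trivial. Otherwise, by (2), it is nontrivial on $T-j$. By Lemmas 6.2 and 6.1(1), we can normalize so that $v_k=0$ and $v$ is rational at every stage of a triangle order of $T-j$ that starts with $k$ and a neighbor. Say $j'$ precedes $k'$. Lemma 6.1(2), applied to $w$, gives
$$\phi_{k'k}v_{j'}+\phi_{kj'}v_{k'}=0.$$
Evaluating at $\phi_{j'}$ and using (1),
$$(\phi_{k'}-\phi_k)\,a_{j'}+\phi_{j'k}\,v_{j'}(\phi_{k'})=0 .$$
This is a polynomial equation in $\phi_{k'}$ over the field of the earlier nodes, so it holds identically. Substituting $\phi_{j'}$ for $\phi_{k'}$ gives $2\phi_{j'k}a_{j'}=0$. Thus $a_{j'}=a_k=0$, contrary to Lemma 6.2. This proves the claim.

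The flex space of $H$ therefore has dimension at most two. Any flex of the graph with $j$ restored can be normalized to be rational on the nodes of $H$. Node $j$ has neighbors $w\sim k\sim l$, so Lemma 6.1(3) gives $a_k=0$. By the claim and (2), the flex is trivial. ■

### C. Proof of the classification

*Proof of Theorem 6.1:* Every flex extends uniquely over a stacked node. A cone over a connected graph with one cycle has only $2n-2$ lines, so it is not rigid. A cone with hub $c$ over a bipartite graph has the nontrivial flex
$$v_c=0,\qquad v_j(z)=\pm\phi_{jc}(z-\phi_c),$$
with the sign given by the side of $j$. Hence exceptional graphs are not rigid.

For the converse, note two properties of an exceptional graph:

- (E1) Any two lines lie in a common 2-tree subgraph.
- (E2) The neighbors of any node induce a connected subgraph.

Both hold in a cone over a connected graph $B$; for (E1), take the cone over a suitable spanning tree of $B$. Both are preserved by stacking.

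Let $\mathfrak G$ be triangle-connected and not rigid. A single line is exceptional, so $\mathfrak G$ has a maximal exceptional subgraph $H$. Suppose that $H\ne\mathfrak G$. Then some triangle $jkw$ of $\mathfrak G$ has $(jk)\in H$ and $(wj)\notin H$. The node $w$ belongs to $H$, since otherwise it could be stacked. There are two cases.

*(a) $(wk)\notin H$.* By (E1), there is a minimal 2-tree $T\subseteq H$ containing $(jk)$ and $w$. It has at least four nodes, and its nodes of degree two are among $j,k,w$. Two of them are non-adjacent, so $w$ is one of them. The neighbors of $w$ in $T$ form a line $(j'k')$ disjoint from $(jk)$. Lemma 6.4, applied to $T-w$, gives a rigid subgraph of $\mathfrak G$. This contradicts Lemma 6.2.

*(b) $(wk)\in H$.* By (E2), the line $(wj)$ closes the rim of a wheel $\Omega$ with hub $k$.

Write $H$ as a stacked cone with hub $c$ over $B$. A node stacked on a line at $c$ can be regarded as a pendant node of $B$, so we may assume that $B$ contains all neighbors of $c$ in $H$. If $B$ is a tree, then $H$ is a 2-tree. In that case we rebuild $H$ from the cone over a spanning tree of the neighbors of $k$, so that $c=k$.

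We claim that $w,j\in B$. This is clear if $c=k$. Otherwise $B$ has a cycle, which gives a wheel with hub $c\ne k$. By Lemma 6.3, this wheel has the same nodes as $\Omega$. Hence $w,j\in B\cup\{c\}$, and neither equals $c$ because they are not adjacent in $H$.

By maximality of $H$, the graph $B+(wj)$ is not bipartite and has at least two cycles. It therefore has an odd cycle and another cycle with a different node set: a second cycle on the same nodes would supply a chord, and hence a shorter cycle. The two corresponding wheels contradict Lemma 6.3.

We conclude that $H=\mathfrak G$. ■

*Proof of Corollary 6.1:* A triangulated disc is triangle-connected and has no bridge. If $\ell$ regions are landlocked, Euler's formula gives $m=2n-3+\ell$. For $\ell\le1$ there are too few lines for rigidity.

Let $\ell\ge2$ and suppose that the disc is exceptional. Since $m\ge2n-1$, it is a stacked cone, with hub $c$, over a bipartite graph. A wheel has minimum degree three, so it contains no stacked node. Every triangle of the cone contains $c$, so every wheel has hub $c$. But each landlocked region is the hub of a wheel, a contradiction.

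The remaining statements follow from Theorems 5.2 and 5.3. ■

## VII. CONCLUSIONS AND FUTURE WORK

When regions control their phase angles, the graph decides whether one price per tie line can replace the operator's account. An odd cycle is necessary and sufficient for efficiency in all markets. Condition (V) is necessary and sufficient for efficiency with voluntary participation in almost all markets. Without bridges this requires at least $2n-1$ lines, and on a triangulated disc it amounts to two landlocked regions.

Several questions remain. The prices are computed from the true costs, so truthful reporting is not addressed. Theorem 5.1 bounds the prices needed for efficiency, but we give no bound on those needed for a prescribed division of the rent, and they may be negative. Transmission losses are not modeled. Finally, for meshes that are not triangle-connected we rely on the randomized rank test of [10] to check (V). An explicit classification of all planar networks would be a natural next step.

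## REFERENCES

[1] G. C. Chasparis, A. Rantzer, and K. Jörnsten, "A decomposition approach to multi-region optimal power flow in electricity networks," in *Proc. European Control Conference*, 2013.

[2] W. Hogan, "Contract networks for electric power transmission," *Journal of Regulatory Economics*, vol. 4, pp. 211–242, 1992.

[3] F. Wu, P. Varaiya, P. Spiller, and S. Oren, "Folk theorems on transmission access: Proofs and counterexamples," *Journal of Regulatory Economics*, vol. 10, pp. 5–23, 1996.

[4] H.-P. Chao and S. Peck, "A market mechanism for electric power transmission," *Journal of Regulatory Economics*, vol. 10, pp. 25–59, 1996.

[5] F. Wu and P. Varaiya, "Coordinated multilateral trades for electric power networks: Theory and implementation," *International Journal of Electrical Power & Energy Systems*, vol. 21, pp. 75–102, 1999.

[6] Y. Guo, Y. Ji, and L. Tong, "Generalized coordinated transaction scheduling: A market approach to seamless interfaces," arXiv:1702.01474.

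[7] O. Karaca, S. Delikaraoglou, G. Hug, and M. Kamgarpour, "Enabling inter-area reserve exchange through stable benefit allocation mechanisms," arXiv:1912.09933.

[8] H. Le Cadre, P. Jacquot, C. Wan, and C. Alasseur, "Peer-to-peer electricity market analysis: From variational to generalized Nash equilibrium," arXiv:1812.02301.

[9] G. Kalai, "Hyperconnectivity of graphs," *Graphs and Combinatorics*, vol. 1, pp. 65–79, 1985.

[10] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM Journal on Matrix Analysis and Applications*, vol. 31, pp. 1621–1641, 2010.

[11] B. Jackson, T. Jordán, and S. Tanigawa, "Combinatorial conditions for the unique completability of low-rank matrices," *SIAM Journal on Discrete Mathematics*, vol. 28, pp. 1797–1819, 2014.

[12] B. Jackson, T. Jordán, and S. Tanigawa, "Unique low rank completability of partially filled matrices," *Journal of Combinatorial Theory, Series B*, vol. 121, pp. 432–462, 2016.

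[13] D. Garamvölgyi, B. Jackson, T. Jordán, and S. Villányi, "Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs," arXiv:2511.00298.

[14] D. I. Bernstein, "Completion of tree metrics and rank 2 matrices," *Linear Algebra and its Applications*, vol. 533, pp. 1–13, 2017.

[15] M. Cai, K. Lee, and J. Yu, "The tropical variety of symmetric rank 2 matrices," *Linear Algebra and its Applications*, 2025.

[16] L. Trevisan, "Max cut and the smallest eigenvalue," *SIAM Journal on Computing*, vol. 41, pp. 1769–1786, 2012.

[17] K. Baker and H. Gangammanavar, "Locational marginal prices obey DC circuit laws," arXiv:2403.19032.
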